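\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Put}{\mathit{put}}
\newcommand{\Rm}{\mathit{rm}}
\newcommand{\call}{\mathit{call}}
\newcommand{\ret}{\mathit{ret}}
\newcommand{\emp}{\mathit{empty}}
\newcommand{\seqPQ}{\mathsf{SeqPQ}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\vlo}{\mathsf{lo}}
\newcommand{\veq}{\mathsf{eq}}
\newcommand{\Asur}{A_{\mathrm{sur}}}
\newcommand{\Aval}{A_{\mathrm{val}}}
\newcommand{\Aemp}{A_{\mathrm{emp}}}

\title{A Direct Proof that Linearizability of Data-Independent\\ Priority Queues Reduces to Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

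\begin{document}
\maketitle

\begin{abstract}
A concurrent priority queue is correct when all its executions are linearizable. Bouajjani, Enea and Wang showed that, for the completed executions of a data-independent implementation, this reduces to reachability in the product with a fixed register automaton. Priorities may be partially ordered and unbounded in number, and ties are served in FIFO order. We give a short, self-contained proof of their theorem. One partial order expresses the priority, FIFO and emptiness constraints together, and two explicit formulas give all the linearization points. The resulting automaton uses four data values and a counter bounded by two. We also derive the complexity bounds for finite-state programs with finitely many priorities. The problem is PSPACE-complete for a fixed number of threads. For unboundedly many threads it is decidable, and it is EXPSPACE-complete when local states are given explicitly and, as the original work assumes, pending operations can always be completed.
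\end{abstract}

\section{Introduction}

Clients of a concurrent object expect each operation to behave as one atomic step, taken between its call and its return. This guarantee is \emph{linearizability}~\cite{HW}. It asks, for every execution, that a suitable order of the operations exist, so tools for safety properties cannot check it directly. With unboundedly many threads it is undecidable in general~\cite{BEEH13}.

Bouajjani, Enea and Wang~\cite{BEW} proved that for priority queues the search for an order can be avoided. They construct a register automaton such that a data-independent implementation is linearizable exactly when none of its completed executions is accepted. The difficulty is that two disciplines interact. A remove may have to wait first for an older value of the same priority and then for values of smaller priority, while neither obstacle is a violation by itself.

Their proof deletes values of maximal priority one at a time, and shows how to rearrange a linearization of the rest so that the deleted value fits back in. Failures of this recursion are then analyzed using constraint graphs, an auxiliary order on values and an enumeration of orders between actions. This leads to more than twenty automata, and it relies on the corresponding theorem for FIFO queues~\cite{BEEH15}.

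We prove the same theorem without any of these steps. Write $y\lhd x$ if $y$ has smaller priority than $x$, or has the same priority and its put returns before the put of $x$ is called. The remove of $x$ cannot take effect while such a $y$ is certainly in the queue. We show that this is the only obstacle, apart from removing a value too often or before it is put. Each remove is placed at the first time the obstacle is absent, and each put as late as FIFO order allows. The result is legal because $\lhd$ is transitive. The obstacle is a cover of one interval by others, and a minimal cover has depth at most two, so a bounded counter detects it.

Section~\ref{sec:adt} recalls the model of~\cite{BEW}. Section~\ref{sec:exec} characterizes the linearizable executions. Section~\ref{sec:reach} proves the reduction and then derives the complexity bounds, with the conventions they need. Section~\ref{sec:related} covers earlier work. The appendix, which the rest of the paper does not use, recovers the theorem in the terminology of~\cite{BEW}.

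\section{The Priority Queue ADT}\label{sec:adt}

\subsection{Executions}

Let $\mathbb{D}$ be a set of at least four values, and let $\mathbb{P}$ be a set of priorities with a strict partial order $\prec$. Both may be infinite. A state of the queue consists of one list of values for each priority, and initially all lists are empty. There are three kinds of operations:
\begin{itemize}
\item $\Put(x,p)$ appends $x$ to the list of $p$;
\item $\Rm(x)$ is enabled if $x$ is the oldest entry of some priority $p$ and no entry has priority $\prec p$, and it deletes that entry;
\item $\Rm(\emp)$, an \emph{empty remove}, is enabled if all lists are empty.
\end{itemize}
A sequence of operations is \emph{legal} if it can be performed from the initial state. The set of legal sequences is $\seqPQ$.

In a concurrent run, an operation produces a call action and a later return action, such as $\call(\Rm,x)$ and $\ret(\Rm,x)$, linked by an identifier. Both actions show the arguments and the result, so a remove announces its result when it is called. An \emph{execution} is a finite sequence of such actions. As in~\cite{BEW}, executions are \emph{completed}: every call has its return. An \emph{implementation} is a set of executions.

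Following~\cite[Section~2.2]{BEW}, the two actions of an empty remove also carry a ghost \emph{tag} from $\mathbb{D}$, which lets an automaton tell empty removes apart. Tags have no effect on behavior: changing them keeps an execution within its implementation.

\subsection{Data Independence}

An execution is \emph{differentiated} if no value is put twice. A \emph{renaming} is a map $\rho:\mathbb{D}\to\mathbb{D}$. It acts on the values of an execution and leaves the priorities alone.

\begin{definition}
An implementation $\I$ is \emph{data independent} if it is closed under renamings and each of its executions is a renaming of a differentiated execution in $\I$.
\end{definition}

\subsection{Linearizability}

An operation \emph{happens before} another if it returns before the other is called. An \emph{ordering} of an execution is a total order on its operations that extends happens-before. An execution is \emph{linearizable} if it has a legal ordering, and $\I\sqsubseteq\seqPQ$ means that all executions in $\I$ are linearizable. Renamings preserve legality, and hence linearizability.

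Number the actions of an execution $1,2,\ldots$, and think of the integer \emph{time} $t$ as the moment just after action $t$. An operation called at position $i$ and returning at position $j$ has the \emph{interval} $[i,j)$.

A total order on the operations is an ordering if and only if each operation can be given a time in its interval so that times never decrease along the order. Such times clearly force the order to extend happens-before. Conversely, given an ordering, assign to each operation the latest call position among itself and its predecessors. From now on, orderings come with such times.

\section{Characterizing Linearizable Priority Queue Executions}\label{sec:exec}

Fix a differentiated execution $e$. It has a \emph{surplus} if some value has more removes than puts, in which case it is not linearizable. Suppose it has none. For each value $x$ put in $e$, let $p_x$ be its priority, $[a_x,b_x)$ the interval of its put, and $[c_x,d_x)$ the interval of its remove. If $x$ is never removed, set $c_x=d_x=\infty$.

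We regard each empty remove as the remove of a fresh \emph{dummy} $x$. Its priority is a new element above all of $\mathbb{P}$, and it has an imaginary put with $[a_x,b_x)=[c_x,d_x)$. Values and dummies together are called \emph{items}.

The \emph{core} of an item $x$ and, if $x$ is removed, its \emph{window} are
\[
K_x=[\,b_x,\;c_x),\qquad W_x=[\,\max(a_x,c_x),\;d_x).
\]
Either may be empty, and the core of a dummy always is. The window contains every time at which $x$ could be removed. During its core a value is certainly present, since in every ordering
\begin{equation}\label{eq:core}
\text{an operation with time in $K_y$ follows the put of $y$ and precedes its remove, if any.}
\end{equation}

\begin{definition}
For items $x$ and $y$, let
\[
y\lhd x \iff p_y\prec p_x\ \text{ or }\ (p_y=p_x\text{ and }b_y\le a_x),
\qquad\qquad B_x=\bigcup_{y\lhd x}K_y .
\]
An item $x$ is \emph{blocked} if it is removed and $W_x\subseteq B_x$.
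\end{definition}

Since $a_x<b_x$ for all $x$, the relation $\lhd$ is a strict partial order. In particular, $y\lhd x$ implies $B_y\subseteq B_x$.

For an example, let $q\prec p$ and consider the following execution, where an operation abbreviates its two consecutive actions:
\[
\Put(z,p)\cdot\Put(x,p)\cdot\call(\Rm,x)\cdot\Put(y,q)\cdot\call(\Rm,z)\cdot\ret(\Rm,x)\cdot\Rm(y)\cdot\ret(\Rm,z).
\]
Here $z\lhd x$ and $y\lhd x$. The window $W_x=[5,9)$ is covered by $K_z=[2,8)$ and $K_y=[7,10)$ together, though by neither alone. So $x$ is blocked.

\begin{lemma}\label{lem:char}
A differentiated execution is linearizable if and only if it has no surplus and no blocked item.
\end{lemma}

\begin{proof}
In a legal ordering, the remove of an item $x$ has a time $t\in W_x$. If $t\in K_y$ for some $y\lhd x$, then by~\eqref{eq:core} the value $y$ is in the queue and disables this remove. Hence $x$ is not blocked.

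Conversely, suppose that there is no surplus and no blocked item. For a removed item $x$, let
\[
R_x=\min\{\,t\ge\max(a_x,c_x) : t\notin B_x\,\},
\]
which lies in $W_x$ by hypothesis. For the other items let $R_x=\infty$. Sort the items by $R_x$, breaking ties by a linear extension of $\lhd$, and write $<$ for the resulting total order. We claim that
\begin{equation}\label{eq:key}
y\lhd x\ \text{ and }\ b_y\le R_x\quad\Longrightarrow\quad y<x .
\end{equation}
By the tie-breaking rule it suffices to show $R_y\le R_x$, and we may assume that $R_x$ is finite. As $R_x\ge b_y$ and $R_x\notin K_y$, we have $R_x\ge c_y$, so $y$ is removed. Also $R_x\ge b_y>a_y$, and $R_x\notin B_y$ because $B_y\subseteq B_x$. The minimality of $R_y$ gives $R_y\le R_x$.

Now define
\[
P_x=\min\bigl(\{R_x\}\cup\{\,b_y-1 : y\ge x,\ p_y=p_x\,\}\bigr).
\]
Give the put of $x$ the time $P_x$, and its remove, if any, the time $R_x$. Sort the operations first by time, then by the order $<$ on their items, and finally with the put of an item before its remove. We check three properties of this sequence.

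\smallskip\noindent\emph{Times lie in their intervals.}
We have $R_x\in W_x$ for removed items, and $P_x<b_x$ by taking $y=x$. If $P_x<a_x$, then some $y\ge x$ of priority $p_x$ has $b_y\le a_x\le R_x$. But then $y\lhd x$, which contradicts~\eqref{eq:key}.

\smallskip\noindent\emph{Each priority is served in FIFO order.}
An item is put before it is removed, as $P_x\le R_x$. Among the items of one priority, both $P_x$ and $R_x$ are nondecreasing along $<$. So these items are put in the order $<$, and an initial segment of them is removed, in the same order.

\smallskip\noindent\emph{No smaller priority is present at a remove.}
Let $x$ be removed and let $p_z\prec p_x$. If $z<x$, then $R_z\le R_x$, so $z$ is removed before $x$. If $z>x$, then every $y\ge z$ of priority $p_z$ satisfies $y\lhd x$ and $y>x$, so $b_y>R_x$ by~\eqref{eq:key}. Together with $R_z\ge R_x$ this gives $P_z\ge R_x$, so $z$ is put after $x$ is removed.

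\smallskip
By the last property, the queue holds no value when a dummy is removed. Erasing the imaginary puts therefore leaves a legal ordering of $e$.
\end{proof}

\section{From Linearizability to Reachability}\label{sec:reach}

We use the \emph{register automata} of~\cite[Section~4.1]{BEW}. Such an automaton has a finite control and a register $r$, which is set to an arbitrary priority at the start. It reads actions without their identifiers. At the call of a put, it may require the priority to be $=r$ or $\prec r$. We write $\I\cap A$ for the set of executions in $\I$ that $A$ accepts.

\begin{theorem}\label{thm:main}
There is a register automaton $A$ over four data values, the same for every partially ordered set of priorities, such that every data-independent implementation $\I$ satisfies
\[
\I\sqsubseteq\seqPQ\iff \I\cap A=\emptyset .
\]
\end{theorem}

\subsection{An Automaton for All Violations}

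The four values are $\vv$ for the offending item, $\vlo$ and $\veq$ for the values of smaller and of equal priority that block it, and $\top$ for everything else. For a word $u$, let
\[
N(u)=\#\{\text{returns in $u$ of puts of $\vlo$ or $\veq$}\}-\#\{\text{calls in $u$ of removes of $\vlo$ or $\veq$}\}.
\]
The automaton $A$ is the union of the following three.
\begin{itemize}
\item $\Asur$ accepts if $\call(\Put,\vv)$ occurs at most once and $\ret(\Rm,\vv)$ occurs more often than it does.
\item $\Aval$ accepts if
\begin{itemize}
\item[(i)] each of $\call(\Put,\vv)$, $\call(\Rm,\vv)$ and $\ret(\Rm,\vv)$ occurs exactly once;
\item[(ii)] the puts of $\vv$ and $\veq$ have priority $r$, the puts of $\vlo$ have priorities $\prec r$, and no $\ret(\Put,\veq)$ comes after $\call(\Put,\vv)$;
\item[(iii)] $N\in\{0,1,2\}$ on every prefix, and $N\ge1$ on every critical prefix.
\end{itemize}
A prefix is \emph{critical} if it contains the two calls in (i) but not the return.
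\item $\Aemp$ accepts if exactly one call and one return of an empty remove have the tag $\vv$, and (iii) holds. Here a prefix is critical if it contains this call but not this return.
\end{itemize}
Besides the tests on $r$, each automaton needs only a few flags and counters bounded by two.

\begin{lemma}\label{lem:complete}
If a differentiated execution has a surplus, a blocked value or a blocked dummy, then after a suitable renaming and choice of tags it is accepted by $\Asur$, $\Aval$ or $\Aemp$, respectively.
\end{lemma}

\begin{proof}
All values and tags not mentioned below become $\top$. For a surplus, rename the value concerned to $\vv$.

For a blocked item $x$, choose an inclusion-minimal set $Y$ of items $y\lhd x$ whose cores cover $W_x$. These cores are nonempty, so $Y$ contains no dummy. No time lies in three of them, because among three intervals with a common point, one is contained in the union of the other two.

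If $x$ is a value, rename it to $\vv$ and take $r=p_x$. If it is a dummy, tag its remove with $\vv$. Rename $y\in Y$ to $\veq$ if $p_y=p_x$, and to $\vlo$ otherwise. On the prefix of length $t$, the number $N$ counts the $y\in Y$ with $t\in K_y$, and this prefix is critical exactly when $t\in W_x$. This gives (iii). The other conditions hold by construction and by the definition of $\lhd$.
\end{proof}

The next lemma allows extra returns at the end, for use in Section~\ref{sec:dec}.

\begin{lemma}\label{lem:sound}
An execution that consists of a word accepted by $A$, followed by zero or more return actions, is not linearizable.
\end{lemma}

\begin{proof}
For $\Asur$, the value $\vv$ is removed more often than it is put. For the other two automata, suppose that there is a legal ordering. Let $o$ be the remove marked by $\vv$, let $t$ be its time, and let $u$ be the prefix of length $t$. Then $u$ lies within the accepted word and is critical. (For $\Aval$, note that the only put of $\vv$ must precede $o$.) Hence $N(u)\ge1$.

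Every put that returns in $u$ precedes $o$, and every remove that precedes $o$ is called in $u$. So when $o$ is performed, the queue still holds an entry $\vlo$ or $\veq$ whose put returned in $u$. This disables an empty remove. It also disables $\Rm(\vv)$: by (ii), the entry has smaller priority than $\vv$, or has the same priority and is older.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sound}, no execution in $\I\cap A$ is linearizable. Conversely, suppose that $e\in\I$ is not linearizable. It is a renaming of a differentiated $e'\in\I$, which is then not linearizable either. By Lemmas~\ref{lem:char} and~\ref{lem:complete}, $A$ accepts a renamed and retagged copy of $e'$, and this copy belongs to $\I$.
\end{proof}

\subsection{Decidability and Complexity}\label{sec:dec}

The class $\mathcal{C}$ of~\cite{BEW} consists of programs with finitely many priorities, over an infinite set $\mathbb{D}$. A program has finitely many shared variables, and each method has finitely many local ones. Variables hold Booleans or data. Data are copied but never tested, which makes the program data independent. We take each step, including calls and returns, to be an atomic guarded command on a bounded number of shared variables. A remove can return only the result it announced. The implementation is the set of completed traces.

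The EXPSPACE bound needs two conventions.
\begin{itemize}
\item \emph{Completion.} Every trace extends to an execution of the program by appending the returns of its pending operations. This is the standing assumption of~\cite[Section~2.1]{BEW}. It is strong, because it applies to the announced results (see Remark~\ref{rem:completion}).
\item \emph{Explicit local states.} The input size counts the local states of a thread, that is, the control locations together with the valuations of the local variables over the four values. This is implicit in~\cite{BEW}, where each local state becomes a counter.
\end{itemize}

We use the following classical facts. For Petri nets, reachability of a marking is decidable~\cite{Mayr} and coverability is in EXPSPACE~\cite{Rackoff}. For vector addition systems with states (VASS) that start with zero counters and change one counter by $\pm1$ per transition, reachability of a control state is EXPSPACE-hard~\cite{Lipton}. Acceptance by linear bounded automata is PSPACE-hard.

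\begin{theorem}\label{thm:complexity}
Linearizability w.r.t.\ $\seqPQ$ is decidable for $\mathcal{C}$. It is PSPACE-complete for any fixed number of threads. For unboundedly many threads it is EXPSPACE-complete, assuming completion and explicit local states.
\end{theorem}

\begin{proof}
\emph{Upper bounds.}
By Theorem~\ref{thm:main}, it suffices to run the program on four values, in product with $A$. As there are finitely many priorities, $A$ is a finite automaton with $O(|\mathbb{P}|)$ states.

For a fixed number of threads, configurations have polynomial size. We guess a run that ends with $A$ accepting and no operation pending, and apply Savitch's theorem.

For unboundedly many threads, the product is a Petri net. It has a place for each local state, each value of each shared variable, and each state of $A$. A call creates a token and a return consumes it. A violation exists if and only if the net reaches one of the finitely many markings in which $A$ accepts and no operation is pending. This is decidable. Under completion, Lemma~\ref{lem:sound} shows that it is enough to cover an accepting state of $A$. With explicit local states the net has polynomial size, so this is in EXPSPACE.

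\smallskip\noindent\emph{Lower bounds.}
Let $M$ be a machine with a target state $q_f$ that has no outgoing transitions. The program keeps the control state of $M$ in shared Booleans. Every remove announces and returns $\emp$. A put can be called only in state $q_f$, and it discards its argument.\footnote{A queue with finite memory must be able to refuse puts. In~\cite{BEW} a refused put answers $\mathit{full}$, and such executions are disregarded. The reduction works equally well with that convention.} If the program never reaches $q_f$, its executions consist of empty removes and are linearizable. Otherwise, a put followed by a remove is a violation. It remains to let the removes simulate $M$.

If $M$ is a linear bounded automaton, keep its tape and head position in shared Booleans, and let each remove perform at most one step. One thread suffices.

If $M$ is a VASS, a remove may fire a transition that increments counter $i$ and move to a location $\ell_i$. From there it may fire a transition that decrements counter $i$ and leave. It may also give up and return at any moment, so completion holds. The number of threads at $\ell_i$ is at most the value of counter $i$, with equality if none gives up. Hence the program reaches $q_f$ exactly when $M$ does.
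\end{proof}

\begin{remark}\label{rem:completion}
For the EXPSPACE bound it is not enough that pending operations can always return \emph{some} result. Modify the last program as follows. The call step of a put saves its value and changes the state from $q_f$ to a new state $\mathit{saved}$. A remove that gives up at some $\ell_i$ changes the state to a new state $\mathit{dead}$, and returns the saved value if the state was $\mathit{saved}$. In all other cases removes return $\emp$.

There is at most one put, and when it is called the threads at the locations $\ell_i$ represent the counters exactly. If there is such a thread, the first one to give up returns the value. Ordering it immediately after the put linearizes the execution. If there is none, the value is lost, and a later remove is a violation. So the program has a violation exactly when $M$ reaches $q_f$ with all counters zero. That problem is not elementary~\cite{CLLLM}.
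\end{remark}

\section{Related work}\label{sec:related}

Theorem~\ref{thm:main}, the class of automata and the two completeness results in Theorem~\ref{thm:complexity} are due to Bouajjani, Enea and Wang~\cite{BEW}. Our cores are their intervals of values, and their gap-points are the times in a window that avoid the cores of smaller priorities. Covering a remove by a chain of values, dropping redundant links and renaming the chain to a single value go back to the treatment of empty dequeues by Bouajjani, Emmi, Enea and Hamza~\cite{BEEH15}. The translations between threads and counters in Section~\ref{sec:dec} follow~\cite{BEEH13,BEEH15,BEW}. Data independence comes from Wolper~\cite{Wolper}, and was applied to concurrent objects in~\cite{AHHJR}.

With a single priority, Lemma~\ref{lem:char} is essentially the description of FIFO queue violations by Henzinger, Sezgin and Vafeiadis~\cite{HSV}. Abdulla et al.~\cite{AGJKM} use cores, under the name of internal segments, to monitor queues and stacks. Algorithms for testing one priority queue execution with distinct values were given by Gibbons, Bruno and Phillips~\cite{GBP}, and by Lee and Mathur~\cite{LM}, whose method deletes one value at a time. In that setting a value is its own priority, so priorities are distinct and totally ordered, and the interaction with FIFO order does not arise. We claim no novelty for the greedy principle of removing early and inserting late, which to our recollection already underlies the test in~\cite{GBP}.

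The contribution here is the proof. The order $\lhd$ merges the three constraints, and property~\eqref{eq:key} validates the explicit times $R_x$ and $P_x$ for all priorities at once. The counting argument of Lemma~\ref{lem:sound} then removes the need to enumerate orders between actions.

\begin{thebibliography}{99}

\bibitem{AGJKM}
P.~A. Abdulla, S.~Grahn, B.~Jonsson, S.~Krishna, and O.~S. Mishra.
Efficient linearizability monitoring. arXiv:2509.17795, 2025.

\bibitem{AHHJR}
P.~A. Abdulla, F.~Haziza, L.~Hol\'{\i}k, B.~Jonsson, and A.~Rezine.
An integrated specification and verification technique for highly concurrent data structures. In \emph{TACAS}, 2013.

\bibitem{BEEH13}
A.~Bouajjani, M.~Emmi, C.~Enea, and J.~Hamza.
Verifying concurrent programs against sequential specifications. In \emph{ESOP}, 2013.

\bibitem{BEEH15}
A.~Bouajjani, M.~Emmi, C.~Enea, and J.~Hamza.
On reducing linearizability to state reachability. In \emph{ICALP}, 2015. arXiv:1502.06882.

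\bibitem{BEW}
A.~Bouajjani, C.~Enea, and C.~Wang.
Checking linearizability of concurrent priority queues. In \emph{CONCUR}, 2017. Section numbers refer to the full version, arXiv:1707.00639.

\bibitem{CLLLM}
W.~Czerwi\'nski, S.~Lasota, R.~Lazi\'c, J.~Leroux, and F.~Mazowiecki.
The reachability problem for Petri nets is not elementary. In \emph{STOC}, 2019.

\bibitem{GBP}
P.~B. Gibbons, J.~L. Bruno, and S.~Phillips.
Black-box correctness tests for basic parallel data structures. \emph{Theory Comput. Syst.}, 35, 2002.

\bibitem{HSV}
T.~A. Henzinger, A.~Sezgin, and V.~Vafeiadis.
Aspect-oriented linearizability proofs. In \emph{CONCUR}, 2013.

\bibitem{HW}
M.~Herlihy and J.~M. Wing.
Linearizability: A correctness condition for concurrent objects. \emph{ACM Trans. Program. Lang. Syst.}, 12(3), 1990.

\bibitem{LM}
Z.~H. Lee and U.~Mathur.
Efficient decrease-and-conquer linearizability monitoring. \emph{Proc. ACM Program. Lang.}, 9(OOPSLA2), Article 345, 2025. arXiv:2410.04581.

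\bibitem{Lipton}
R.~J. Lipton.
The reachability problem requires exponential space. Technical Report 62, Yale University, 1976.

\bibitem{Mayr}
E.~W. Mayr.
An algorithm for the general Petri net reachability problem. \emph{SIAM J. Comput.}, 13(3), 1984.

\bibitem{Rackoff}
C.~Rackoff.
The covering and boundedness problems for vector addition systems. \emph{Theor. Comput. Sci.}, 6, 1978.

\bibitem{Wolper}
P.~Wolper.
Expressing interesting properties of programs in propositional temporal logic. In \emph{POPL}, 1986.

\end{thebibliography}

\appendix

\section{The Formulation with $\Gamma$-Complete Automata}

In~\cite[Section~4]{BEW} the reduction is phrased through three tests that come from the recursive procedure. It is stated under a hypothesis on differentiated executions, which is checked there by separate automata:
\begin{itemize}
\item[(F)] every removed value is put, and the operations on the values of any one priority form a linearizable execution.
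\end{itemize}
Theorem~\ref{thm:main} needs neither the tests nor (F). For comparison, we derive that formulation too.

A \emph{projection} of a differentiated execution keeps the operations of a nonempty set of items. Projecting a legal sequence leaves it legal. Each projection has one of three types $\Gamma$, and it \emph{fails} if none of its orderings meets the requirement of its type.
\begin{itemize}
\item $\mathsf{EmptyRemove}$: it contains an empty remove. The requirement is that, for some empty remove, all values put before it are removed before it.
\item $\mathsf{UnmatchedMaxPriority}$: it has no empty remove, and some value of maximal priority is never removed. The requirement is that the last value put with some maximal priority is never removed.
\item $\mathsf{MatchedMaxPriority}$: all other projections. The requirement is that the last value $x$ put with some maximal priority $p$ is removed after its put, and that all other values of priority $\preceq p$ put before $\Rm(x)$ are removed before $\Rm(x)$.\footnote{We state the last two tests as the text and proofs of~\cite{BEW} use them. The displayed predicates there leave out ``never removed'' and the case of equal priority. Without the latter, $\Put(y,p)\cdot\Put(x,p)\cdot\Rm(x)\cdot\Rm(y)$ would pass.}
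\end{itemize}
An automaton is \emph{$\Gamma$-complete} if, for every data-independent $\I$ satisfying (F), it accepts an execution of $\I$ exactly when some differentiated execution of $\I$ has a failing projection of type $\Gamma$.

\begin{corollary}
The automaton $\Aemp$, the automaton that accepts nothing, and $\Aval$ are $\Gamma$-complete for the three types, respectively. For any $\Gamma$-complete automata $A(\Gamma)$ and any data-independent $\I$ satisfying (F), we have $\I\sqsubseteq\seqPQ$ if and only if $\I\cap A(\Gamma)=\emptyset$ for all $\Gamma$.
\end{corollary}

\begin{proof}
Let $e\in\I$ be differentiated. By (F), it has no surplus, and $a_y<d_y$ for all $y$. Whether given cores cover a window depends only on the relative order of the actions involved, so it is the same in every projection that keeps those items.

\smallskip\noindent(a) \emph{Some projection of type $\mathsf{EmptyRemove}$ fails iff $e$ has a blocked dummy.}
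If a dummy is blocked, the projection onto it and all the values fails by~\eqref{eq:core}. Suppose instead that a projection contains a dummy $x$ that is not blocked in $e$, and take $t\in W_x\setminus B_x$. Each value $y$ with $\min(b_y,d_y)\le t$ has $\max(a_y,c_y)\le t$, because $t\notin K_y$ and $a_y<d_y$. Give the operations of these values the first times in their intervals, which are at most $t$. Give the operations of the other values the last times in their intervals, which are at least $t$. Place the remove of $x$ at time $t$ between the two groups, and the other empty removes anywhere in their intervals. Restricted to the projection, this ordering meets the requirement.

\smallskip\noindent(b) \emph{No projection of type $\mathsf{UnmatchedMaxPriority}$ fails.}
Take a maximal priority that has an unremoved value. Order and time its operations legally, using (F), and place the other operations anywhere in their intervals. By FIFO order, the last value put with this priority is never removed.

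\smallskip\noindent(c) \emph{Some projection of type $\mathsf{MatchedMaxPriority}$ fails iff $e$ has a blocked value.}
If the value $x$ is blocked, project onto $x$ and all $y\lhd x$. The only maximal priority is $p_x$, and in every ordering $x$ is the last value put with it. By (F), all these values of priority $p_x$ are removed, so the projection has the stated type. It fails by~\eqref{eq:core}. Conversely, a legal ordering meets the requirement, so a failing projection is not linearizable. By Lemma~\ref{lem:char} it has a blocked value, which is also blocked in $e$.

\smallskip\noindent(d) \emph{If $\Aval$ (resp.\ $\Aemp$) accepts a renaming of $e$, then $e$ has a blocked value (resp.\ dummy).}
Let $x$ be the item whose remove is marked by $\vv$, and let $t\in W_x$. The prefix of length $t$ is critical, so $N\ge1$ on it. Hence some $y$ renamed to $\vlo$ or $\veq$ has $b_y\le t<c_y$. Moreover $y\lhd x$, by (ii) or because $x$ is a dummy. Thus $t\in B_x$.

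\smallskip
The first claim follows from (a)--(d), Lemma~\ref{lem:complete} and data independence. By (a)--(c) and Lemma~\ref{lem:char}, $e$ is linearizable exactly when none of its projections fails. With data independence, this gives the second claim.
\end{proof}

\end{document}
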